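\documentclass[leqno]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ir}{\mathfrak{i}}

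\begin{document}

\title{The least insider information that offsets model uncertainty for an insurer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much insider information an ambiguity-averse insurer needs in order to do as well as an uninformed insurer who trusts her model. Yu, Cheng and Song answered this question for two families of Gaussian signals. We minimize the Shannon information over all insider filtrations. The insurer, small or large, has logarithmic utility and an entropic penalty, and she trusts what she knows at time zero. The market is a nondegenerate jump diffusion with constant coefficients, bounded jumps of finite intensity and a nonzero interior growth-optimal strategy. Both the drifts and the jump measure are uncertain. We prove that, as the horizon $T$ tends to infinity, the least information is
\[
\tfrac12\ln T-\ln\ln T+\tfrac12\ln\frac{8\pi v}{e\eta^2}+o(1),
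\]
where $v$ and $\eta$ are explicit market constants. The expansion does not depend on the degree of ambiguity aversion. It is achieved by a random lower bound on the terminal growth-optimal wealth, together with one almost deterministic bit. For a small insurer in the complete cases of the model, with the largest class of priors, we also find for every horizon the exact amount of information at which ambiguity can become costless.
\end{abstract}

\section{Introduction}

The value of insider information is well understood for an investor with logarithmic utility who trusts her model. In a complete market, one nat of information raises her expected utility by one. This goes back to Kelly \cite{Kelly}, and Barron and Cover \cite{BC} obtained the corresponding inequality for stock portfolios. The continuous-time theory began with \cite{PK,AIS}. It was extended to general filtrations in \cite{ADI}, where the Shannon information of a filtration was introduced; see also \cite{AZ,PKW,Aksamit}. For other utilities, the value of a given initial signal was computed in \cite{ABS,CCF}.

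Less is known when the insider doubts her model. Games between an insider and nature were studied in \cite{DO,PCW}. Yu, Cheng and Song \cite{YCS} treated the investment and risk control model of \cite{ZC} with general insider information, jumps and price impact. They then asked which information allows an ambiguity-averse insurer to reach the utility of an uninformed, ambiguity-neutral one. When the signal is the value of one Brownian motion at a future date, they derived an equation for the critical date. Yu and Cheng \cite{YC} studied the same question for a pure investment problem. In both papers the form of the signal is fixed in advance, so the amount of information that is really necessary remains open.

The optimal choice of a signal under a Shannon cost is the subject of rational inattention. Its robust version in \cite{HMX} concerns a static discrete choice with an ambiguous prior. In our problem ambiguity acts after the initial signal, and information may keep arriving while the insurer trades. We know of no earlier lower bound on the compensating information that holds for all signals, let alone for all filtrations.

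In this paper we solve the problem of \cite{YCS} over all insider filtrations, for long horizons. We work with logarithmic utility and constant coefficients, under Assumption \ref{ass}. As in \cite{YCS}, nature cannot change the law of the information held at time zero. Our results are the following.

\begin{itemize}
\item We determine the critical information up to $o(1)$, together with the best robust value near it (Theorem \ref{main}). The result covers small and large insurers and incomplete markets with bounded jumps of finite intensity. It is the same for every degree of ambiguity aversion and for every class of priors that allows bounded changes of the drifts and of the jump measure.

\item We construct an asymptotically optimal signal (Theorem \ref{upper}). It is delivered at time zero and carries about $\frac12\ln T$ nats. In the continuous uncorrelated model with two nonzero risk premia, the critical signals of \cite{YCS} carry an amount proportional to $T$ (Section \ref{particular}).

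\item We prove a dynamic form of Shannon's lower bound (Lemma \ref{shannon}). When nature can only distort the market noise, the level of wealth that the insurer can defend is not known at time zero. It is a martingale orthogonal to that noise, and the usual entropy argument does not apply. We show by log-concavity that such a moving target does not help.

\item For a small insurer in a complete market, with the largest class of priors, we obtain results for every horizon (Theorem \ref{exact}). Ambiguity can be made costless with an explicit amount $I_\sharp$ of information, and not with less. For worst-case preferences we also find the optimal filtration at every unit price $\beta\ge1$ of information.
\end{itemize}

Section \ref{sec:info} recalls the information of a filtration, and Section \ref{sec:model} states the problem. The upper bound is proved in Section \ref{sec:half} and the matching lower bound in Section \ref{sec:total}. Section \ref{sec:complete} treats complete markets, and Section \ref{sec:concl} concludes. Two technical lemmas are proved in the appendix.

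\section{The information of a filtration}\label{sec:info}

Let $(\Omega,\cF,\PP)$ be a complete probability space carrying three independent objects: a two-dimensional Brownian motion $W$, a Poisson random measure $N$ on $\RR_+\times\RR^2$ with intensity $\dd t\,G(\dd z)$, and an exponential variable $\xi$ of mean one. The measure $G$ is finite with compact support, and may be zero. Put $\tilde N=N-\dd t\,G(\dd z)$, and let $\FF=\{\cF_t\}$ be the augmented filtration of $W$ and $N$.

An \emph{insider filtration} is any filtration $\HH=\{\cH_t\}_{0\le t\le T}$ that satisfies the usual conditions and $\cF_t\subset\cH_t$. For a random element $\Theta$, we write $\FF^\Theta$ for the insider filtration $\bigcap_{s>t}(\cF_s\vee\sigma(\Theta))$. The increment of a process $Z$ over an interval $J=(s,t]$ is denoted by $Z_J$. We write $\MI(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information and $\mathsf h$ for differential entropy, both in nats.

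\begin{definition}
The information of $\HH$ on $J=(s,t]$ is
\[
I_J(\HH)=\sup\sum_{i=0}^{n-1}\MI(\zeta_i;\cF_{t_{i+1}}\mid\cF_{t_i}),
\]
where the supremum is over partitions $s=t_0<\dots<t_n=t$ and finite-valued $\cH_{t_i}$-measurable variables $\zeta_i$. We put $I(\HH)=I_{(0,T]}(\HH)$.
\end{definition}

This is the information difference of \cite{ADI}, written as a supremum. Clearly $I_{(0,t]}+I_{(t,T]}\le I$. The next two facts are known in closely related forms \cite{ADI,AZ}. We prove the versions that we need.

\begin{proposition}\label{initial}
$I(\FF^\Theta)=\MI(\Theta;\cF_T)$.
\end{proposition}

\begin{proof}
The trivial partition gives ``$\ge$''. For $t_i<s<t_{i+1}$, the variable $\zeta_i$ is $\cF_s\vee\sigma(\Theta)$-measurable, so
\[
\MI(\zeta_i;\cF_{t_{i+1}}\mid\cF_s)\le\MI(\Theta;\cF_{t_{i+1}}\mid\cF_s)\le\MI(\Theta;\cF_{t_{i+1}}\mid\cF_{t_i}).
\]
Let $s\downarrow t_i$, using the right-continuity of $\FF$, and sum over $i$ by the chain rule.
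\end{proof}

For a process $k$ and a random field $l$, put
\[
\cL_J(k,l)=\int_Jk\cdot\dd W-\frac12\int_J|k|^2\dd t+\int_J\!\int l\,\dd N-\int_J\!\int(e^l-1)\,\dd G\,\dd t .
\]
We call $(k,l)$ \emph{elementary} if, on each interval $(t_i,t_{i+1}]$ of a partition, $k$ is a vector and $l$ is a bounded Borel function of $z$, both determined by a finite-valued $\cH_{t_i}$-measurable variable $\zeta_i$.

\begin{proposition}\label{char}
Suppose $I(\HH)<\infty$. Then there are predictable $\phi$ and $\psi\ge-1$ such that $W^{\HH}=W-\int\phi\,\dd t$ is an $\HH$-Brownian motion and $(1+\psi)\,\dd t\,G(\dd z)$ is the $\HH$-compensator of $N$. They satisfy
\begin{equation}\label{rate}
\E\int_J\ir_t\,\dd t\le I_J,\qquad \ir=\tfrac12|\phi|^2+\int\big[(1+\psi)\ln(1+\psi)-\psi\big]\dd G .
\end{equation}
Moreover, for all predictable $k,l$ with $\int_0^T(|k|^2+\int e^l\dd G)\,\dd t<\infty$ a.s.,
\begin{equation}\label{test}
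\E\,\cL_J(k,l)\le I_J,\qquad \E\,\cL_J(k,l)^+\le I_J+\ln2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $(k,l)$ be elementary. On $\{\zeta_i=x\}$, the variable $\exp\cL_{(t_i,t_{i+1}]}$ equals an $\cF_{t_{i+1}}$-measurable variable $Z^x$ with $\E[Z^x\mid\cF_{t_i}]=1$. With $P_t(x)=\PP(\zeta_i=x\mid\cF_t)$ we get
\[
\E\big[Z^{\zeta_i}P_{t_i}(\zeta_i)/P_{t_{i+1}}(\zeta_i)\big]\le\sum_x\E[Z^xP_{t_i}(x)]=1 .
\]
Jensen's inequality and summation over $i$ give $\E\cL_J(k,l)\le I_J$.

Taking $l=0$ and rescaling $k$ shows that $k\mapsto\E\int k\cdot\dd W$ is bounded in $L^2(\dd t\times\dd\PP)$. The Riesz theorem yields $\phi$, and L\'evy's theorem shows that $W^\HH$ is a Brownian motion. By density, the inequality extends to predictable $k\in L^2$ and bounded predictable $l$. Take $k=0$ and $l=n1_E$, with $E$ predictable and null for $\dd\PP\,\dd t\,\dd G$, and let $n\to\infty$. This gives $\E\int1_E\,\dd N=0$, so $\psi$ exists. The choice $k=\phi$, $l=(-n)\vee\ln(1+\psi)\wedge n$ gives \eqref{rate} by monotone convergence.

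Finally, $\Lambda=\cL_J(\phi,\ln(1+\psi))$ is integrable with mean $\E\int_J\ir\,\dd t$. By It\^o's formula, $\exp(\cL_J(k,l)-\Lambda)$ is a positive local supermartingale in the right endpoint of $J$. Its mean is therefore at most one, and so is that of $e^{-\Lambda}$. Jensen's inequality gives $\E\ln(x+e^{\cL_J})\le\E\Lambda+\ln(x+1)$ for $x=0$ and $x=1$, which proves \eqref{test}.
\end{proof}

We write $\tilde N^\HH$ for $N$ minus its $\HH$-compensator. We denote by $\cK_J$ the closed subspace of $L^2(\cH_T)$ formed by the integrals
\[
\int_J\theta^c\cdot\dd W^\HH+\int_J\!\int\theta^d\,\dd\tilde N^\HH
\]
with predictable square-integrable integrands.

\section{Model formulation}\label{sec:model}

We use the model of \cite{YCS} with constant coefficients and unit initial wealth. A strategy $u=(\pi,\kappa)$ consists of the proportion of wealth in the stock and the liability ratio. The discounted wealth satisfies
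\begin{equation}\label{wealth}
\frac{\dd X^u_t}{X^u_{t-}}=(\mu\cdot u_t+\varrho\pi_t^2)\,\dd t+u_t^\top\Sigma\,\dd W_t+\int u_t\cdot z\,\tilde N(\dd t,\dd z),\qquad
\Sigma=\begin{pmatrix}\sigma&0\\-\rho b&-\sqrt{1-\rho^2}\,b\end{pmatrix}.
\end{equation}
Here $\mu_1$ is the excess return of the stock and $\mu_2$ is the premium net of mean claims. A mark $z=(z_1,0)$ is a jump of the stock, and a mark $z=(0,z_2)$ with $z_2<0$ is a claim. The insurer is \emph{small} if $\varrho=0$ and \emph{large} if $\varrho>0$.

Put $C=\Sigma\Sigma^\top$ and $R=\mathrm{diag}(2\varrho,0)$. On the set $\mathcal U=\{u:1+u\cdot z>0\ G\text{-a.e.}\}$, the growth rate is
\[
g(u)=\mu\cdot u-\tfrac12u^\top(C-R)u+\int[\ln(1+u\cdot z)-u\cdot z]\,G(\dd z).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $0\le2\varrho<(1-\rho^2)\sigma^2$, and $C+\int zz^\top G(\dd z)$ is positive definite. The function $g$ has a maximizer $u^*=(\pi^*,\kappa^*)\ne0$, and $1+u^*\cdot z>0$ on the support of $G$.
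\end{assumption}

\begin{definition}
For $I(\HH)<\infty$, let $\cA(\HH)$ be the set of $\HH$-predictable $\mathcal U$-valued processes $u$ with $\int_0^T|u_t|^2\dd t<\infty$ a.s.
\end{definition}

By Proposition \ref{char}, \eqref{wealth} is an It\^o equation in $\HH$. Its integrals agree with the forward integrals of \cite[Section 2]{YCS}.

\begin{definition}\label{priors}
Let $\cD_{\max}$ be the set of $\cH_T$-measurable $\varepsilon\ge0$ with $\E[\varepsilon\mid\cH_0]=1$ and $\E[\varepsilon\ln\varepsilon]<\infty$. Let $\cD_{\min}$ be the set of Dol\'eans-Dade exponentials $\cE(Z)_T$, where
\[
Z=\int\theta^c\cdot\dd W^\HH+\iint\theta^d\,\dd\tilde N^\HH,
\]
the integrands are bounded, adapted and c\`agl\`ad in time, $\inf\theta^d>-1$, and $\cE(Z)$ and $\langle Z\rangle$ are bounded. For each $T$ and $\HH$, fix any class $\cD$ with $\cD_{\min}\subset\cD\subset\cD_{\max}$.
\end{definition}

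For a degree of ambiguity aversion $\gamma\in(0,\infty]$, the robust value of $\HH$ is
\[
V_\gamma(\HH)=\sup_{u\in\cA(\HH)}\ \inf_{\varepsilon\in\cD}\Big\{\E[\varepsilon\ln X_T^u]+\gamma^{-1}\E[\varepsilon\ln\varepsilon]\Big\}.
\]
An expectation is read as $-\infty$ if its negative part is infinite.

\begin{remark}
The explicit results of \cite{YCS} use $\gamma=1$. The densities there are exponentials as above, without the boundedness requirements, and with jump integrands that do not depend on the jump size. They include $\cD_{\min}$ when stock jumps and claims each have at most one size, which holds in every case solved in \cite{YCS}. With several sizes, our lower bound requires the law of the sizes to be uncertain too. The condition $\E[\varepsilon\mid\cH_0]=1$ also holds in \cite{YCS}, and our upper bound relies on it.
\end{remark}

An uninformed, ambiguity-neutral insurer obtains $S=Tg(u^*)$.

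\begin{problem}\label{prob}
Find the \emph{critical information}
\[
I_c(T)=\inf\{I(\HH):\ I(\HH)<\infty,\ V_\gamma(\HH)\ge S\}.
\]
\end{problem}

We now introduce the constants in the answer. Put $X^*=X^{u^*}$, $h(z)=\ln(1+u^*\cdot z)$ and $\tilde z=z/(1+u^*\cdot z)$. Define the L\'evy martingales
\[
M_t=u^{*\top}\Sigma W_t+\int_0^t\!\!\int h\,\dd\tilde N,\qquad
\Xi_t=\Sigma W_t+\int_0^t\!\!\int\tilde z\,\dd\tilde N .
\]
Then $\ln X_T^*=S+M_T$, and $\Xi$ is the marginal return of a deviation from $u^*$. Put
\begin{equation}\label{constants}
v=\mathrm{Var}\,M_1,\qquad A=\mathrm{Cov}\,\Xi_1,\qquad c=\mathrm{Cov}(\Xi_1,M_1),\qquad
\eta=\frac{c^\top(A-R)^{-1}c}{v}.
\end{equation}
Let $\alpha_0=1-2\varrho/((1-\rho^2)\sigma^2)\in(0,1]$. Since $u^\top Cu\ge(1-\rho^2)\sigma^2\pi^2$, we have
\begin{equation}\label{order}
R\preceq(1-\alpha_0)C\preceq(1-\alpha_0)A .
\end{equation}
Assumption \ref{ass} gives $A\succ0$, $v>0$ and $u^*\cdot c=u^{*\top}Cu^*+\int h(1-e^{-h})\,\dd G>0$. Hence $0<\eta<\infty$. Finally, put $L=\frac12\ln T$ and
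\begin{equation}\label{Istar}
I^*(T)=\frac12\ln\frac{2\pi vT}{e}-\ln(\eta L)=\frac12\ln T-\ln\ln T+\frac12\ln\frac{8\pi v}{e\eta^2}.
\end{equation}

For a strategy $u=u^*+w$, we write $j=\ln(X^u/X^*)$ for its gain over $u^*$. The condition $\nabla g(u^*)=0$ gives
\begin{equation}\label{gain}
\dd j_t=w_t\cdot\dd\Xi_t-\tfrac12w_t^\top(C-R)w_t\,\dd t+\int\big[\ln(1+w_t\cdot\tilde z)-w_t\cdot\tilde z\big]N(\dd t,\dd z).
\end{equation}
The drift of $M$ in $\HH$ is $m=u^{*\top}\Sigma\phi+\int h\psi\,\dd G$. The letter $K$ denotes constants that do not depend on $T$, $\HH$ or $u$.

\section{A half characterization of the critical information}\label{sec:half}

A lower bound on terminal wealth that is known at time zero cannot be lowered by nature. We therefore give the insurer the signal
\begin{equation}\label{signal}
\Theta=M_T-d\,\xi ,
\end{equation}
where $d$ is a fixed positive multiple of $L$. With the strategy $u^*$ she secures $S+\Theta$, whose mean is $S-d$. The next lemma shows that she can recover about $\eta L$ by trading on the same signal.

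\begin{lemma}\label{lln}
For every $\eta'<\eta$ there are bounded, piecewise constant strategies $u\in\cA(\FF^\Theta)$ such that $\PP(j_T\ge\eta'L)\to1$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, and let $\chi$ be truncation at $\pm1/\delta$. Put $s_k=L^3(1-\delta)^{-k}$, and let $n$ be the largest index with $s_n\le T$. Then $n\sim2L/|\ln(1-\delta)|$. For $1\le k\le n$, the interval $J_k=(T-s_k,T-s_{k-1}]$ has length $\delta s_k$. On $J_k$ we take
\[
w=w_k=\frac{\bar c}{\sqrt{vs_k}}\ \chi\Big(\frac{\Theta-M_{T-s_k}}{\sqrt{vs_k}}\Big),\qquad \bar c=(A-R)^{-1}c,
\]
and elsewhere $w=0$. Since $|w_k|\le Ks_k^{-1/2}$, this strategy is admissible for large $T$.

Expand the logarithm in \eqref{gain} to second order. The cubic remainder has $L^1$ norm $O(s_k^{-1/2})$. So does the error made by replacing $N$ by its intensity in the quadratic term. Both estimates use only the pathwise bound on $w_k$. Replacing $\Theta$ by $M_T$ costs a further $O(ds_k^{-1/2})$. Since $\bar c^\top(A-R)\bar c=\bar c\cdot c=\eta v$, we obtain $\max_k\E|j_{J_k}-\Delta_k|\to0$, where
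\[
\Delta_k=\chi(Z_k)Z_k'-\frac{\delta\eta}2\chi(Z_k)^2,\qquad
Z_k=\frac{M_T-M_{T-s_k}}{\sqrt{vs_k}},\qquad Z_k'=\frac{\bar c\cdot\Xi_{J_k}}{\sqrt{vs_k}} .
\]

The pairs $(Z_k,Z_k')$ have bounded fourth moments and are asymptotically Gaussian, uniformly in $k$. They satisfy $\E Z_k^2=1$ and $\E Z_kZ_k'=\delta\eta$. Hence, for a standard normal $Z$ and uniformly in $k$,
\[
\E\Delta_k\to\frac{\delta\eta}2\big(1-\E(Z-\chi(Z))^2\big).
\]
For $k<l$, replace $M_T$ by $M_{T-s_k}$ in $Z_l$. This makes $\Delta_l$ independent of $\Delta_k$ and changes it by at most $K(s_k/s_l)^{1/2}$ in $L^2$. Thus $|\mathrm{Cov}(\Delta_k,\Delta_l)|\le K(1-\delta)^{(l-k)/2}$, and $\sum_k\Delta_k$ has variance $O(n)$. It follows that, in probability,
\[
\frac{j_T}{L}\to\eta\,\frac{\delta}{|\ln(1-\delta)|}\big(1-\E(Z-\chi(Z))^2\big).
\]
The limit exceeds $\eta'$ when $\delta$ is small.
\end{proof}

\begin{theorem}\label{upper}
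For every $\gamma\in(0,\infty]$ and $y\in\RR$, as $T\to\infty$,
\[
\sup\{V_\gamma(\HH):I(\HH)\le I^*(T)+y\}\ge S+\big(\eta(1-e^{-y})-o(1)\big)L .
\]
The bound is achieved by initial enlargements and bounded, piecewise constant strategies.
\end{theorem}

\begin{proof}
Take $y'<y$, $0<\eta'<\eta$ and $d=\eta e^{-y'}L$. Let $u$ be given by Lemma \ref{lln}, and put $E=\{j_T\ge\eta'L\}$ and $\HH=\FF^{(\Theta,1_E)}$. The entropy of $1_E$ tends to zero. By Proposition \ref{initial} and the Gaussian maximum entropy bound,
\[
I(\HH)\le\mathsf h(\Theta)-\mathsf h(d\,\xi)+o(1)\le\tfrac12\ln\big(2\pi e(vT+d^2)\big)-1-\ln d+o(1)=I^*(T)+y'+o(1).
\]
Let the insurer use $u$ on $E$ and $u^*$ off $E$. Her terminal log-wealth is at least $S+\Theta+\eta'L1_E$, which is $\cH_0$-measurable. Its mean is the same under every $\varepsilon\in\cD_{\max}$, and the penalty is nonnegative. Hence $V_\gamma(\HH)\ge S-d+\eta'L\,\PP(E)$. Let $T\to\infty$, then $y'\uparrow y$ and $\eta'\uparrow\eta$.
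\end{proof}

\section{A total characterization of the critical information}\label{sec:total}

We now show that no filtration does better. The argument has three ingredients. A high robust value forces $M_T$ to lie close to a target orthogonal to the market noise. Information spent on the drift of $M$ turns into wealth at a rate of at most $\eta$. Finally, steering $M$ to the target requires a definite amount of information. Throughout, $I(\HH)<\infty$.

The first lemma is a variant of the dual formula for expected shortfall \cite{RU}.

\begin{lemma}\label{dual}
Let $\cK$ be a closed subspace of $L^2(\cH_T)$, $Z\in L^1(\cH_T)$ and $B\ge1$. Then
\[
\min\{\E[\varepsilon Z]:0\le\varepsilon\le B,\ \varepsilon-1\in\cK\}=\sup_{Y\perp\cK}\E\big[Y-B(Y-Z)^+\big].
\]
\end{lemma}

\begin{proof}
The function $\E[\varepsilon Z+(1-\varepsilon)Y]$ is affine and continuous in $Y\in\cK^\perp$. It is also affine and continuous in $\varepsilon$ on the weak$^*$ compact set $\{0\le\varepsilon\le B\}$. By the minimax theorem \cite{Sion}, the minimum over $\varepsilon$ and the supremum over $Y$ commute. The two orders give the two sides.
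\end{proof}

For $0\le\alpha<\alpha_0$, put $\eta_\alpha=c^\top((1-\alpha)A-R)^{-1}c/v$. This is well defined by \eqref{order}, and $\eta_\alpha\to\eta$ as $\alpha\to0$.

\begin{lemma}\label{convert}
For every $u\in\cA(\HH)$ and every interval $J$,
\begin{equation}\label{jplus}
\E j_J^+\le K(1+I_J).
\end{equation}
For each $\alpha\in[0,\alpha_0)$ there are constants $\delta_\alpha,K_\alpha>0$ such that every predictable $p$ with $|p|\le\delta\le\delta_\alpha$ satisfies
\begin{equation}\label{conv}
\E\int_J\Big(p_tm_t-\frac v2p_t^2\Big)\dd t\le(1+\alpha\eta_\alpha+K_\alpha\delta)\,\big(I_J-\E[\alpha j_J]\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $k=\Sigma^\top(\alpha w+pu^*)$ and $l=\alpha\ln(1+w\cdot\tilde z)+ph$. By \eqref{gain},
\begin{equation}\label{Lid}
\cL_J(k,l)=\alpha j_J+\int_Jp\,\dd M-\int_J\Gamma(w_t,p_t)\,\dd t,
\end{equation}
where
\[
\Gamma(w,p)=\frac12|k|^2-\frac\alpha2w^\top(C-R)w+\int\big[(1+w\cdot\tilde z)^\alpha e^{ph}-1-\alpha w\cdot\tilde z-ph\big]\dd G .
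\]
By \eqref{order}, $\Gamma$ is concave in $w\in\mathcal U-u^*$. It is smooth near $(0,0)$, where it vanishes together with its gradient, and where
\[
\Gamma_{ww}=-\alpha\big((1-\alpha)A-R\big),\qquad\Gamma_{wp}=\alpha c,\qquad\Gamma_{pp}=v .
\]
For $\alpha>0$ and small $p$, the implicit function theorem gives a critical point in $w$. By concavity it is a global maximum. For $\alpha=0$, $\Gamma$ does not depend on $w$. In both cases Taylor's formula yields
\begin{equation}\label{Gsup}
\sup_w\Gamma(w,p)\le\frac v2p^2\,(1+\alpha\eta_\alpha+K_\alpha|p|),\qquad|p|\le\delta_\alpha .
\end{equation}

With $p=0$ and $\alpha=\alpha_0/2$ we get $\alpha j_J\le\cL_J(k,l)$, so \eqref{test} gives \eqref{jplus}. Next, put $\vartheta=(1+\alpha\eta_\alpha+K_\alpha\delta)^{-1}$ and use $\vartheta p$ in place of $p$. Then \eqref{test}, \eqref{Lid} and \eqref{Gsup} give
\[
\E[\alpha j_J]+\vartheta\,\E\int_Jpm\,\dd t\le I_J+\vartheta\,\E\int_J\frac v2p^2\,\dd t,
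\]
which is \eqref{conv}.
\end{proof}

If $M_T$ is Gaussian and $Y$ is known at time zero, Shannon's lower bound \cite{Shannon} reads $\MI(Y;M_T)\ge\frac12\ln(2\pi evT)+\E\ln q(M_T-Y)$ for every density $q$. The next lemma extends it to targets that are only orthogonal to the noise. The proof uses the logarithmic transform of the heat semigroup, as in stochastic proofs of entropy inequalities (see \cite{Lehec}).

\begin{lemma}\label{shannon}
Consider a sequence of insider filtrations, intervals $J$ of length $\tau$, variables $Y\in L^2(\cH_T)$ with $Y\perp\cK_J$, and probability densities $q$ on $\RR$ such that $\ln q$ is concave and $\lambda$-Lipschitz. Suppose that, along the sequence,
\[
\lambda(1+I_J)\to0,\qquad\lambda^2\tau\ge1,\qquad\E|Y|+\int|x|\,q(x)\,\dd x=O(\sqrt\tau).
\]
Then there are predictable processes $p$ with $\|p\|_\infty\to0$ such that
\begin{equation}\label{slb}
\frac12\ln(2\pi ev\tau)+\E\ln q(M_J-Y)\le\E\int_J\Big(p_tm_t-\frac v2p_t^2\Big)\dd t+o(1)\le I_J+o(1).
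\end{equation}
\end{lemma}

\begin{proof}
Shift the time origin so that $J=(0,\tau]$ and $M_0=0$. Put $\vartheta=(\lambda(1+I_J))^{1/4}$ and $t_0=\vartheta\tau$. Then $\vartheta\to0$ and $t_0\to\infty$. For $t_0\le t\le\tau$, define
\[
Y_t=\E[Y\mid\cH_t],\qquad a_t=\frac\tau t,\qquad D_t=a_tM_t-Y_t,\qquad r_t=\frac1\lambda+\frac{v\tau(\tau-t)}t .
\]
Note that $a_t\le1/\vartheta$ and $\dd r_t=-va_t^2\,\dd t$. Let $\varphi_r$ be the centered Gaussian density of variance $r$, and put $\Phi(t,x)=-\ln(\varphi_{r_t}*q)(x)$. The heat equation and Lemma \ref{smooth} give
\begin{equation}\label{Phi}
\Phi_t=\frac{va^2}2(\Phi_x^2-\Phi_{xx}),\qquad|\Phi_x|\le\lambda,\qquad0\le\Phi_{xx}\le\frac1r,\qquad|\Phi_{xxx}|\le Kr^{-3/2}.
\end{equation}

\emph{Step 1: the moving target can be discarded.} Apply It\^o's formula to $\Phi(t,D_t)$ in $\HH$. The stochastic integrals have mean zero, because $\Phi_x$ is bounded. Since $Y\perp\cK_J$, the bracket $\langle Y^c,W^\HH\rangle$ vanishes on $J$. Hence $\dd\langle D^c\rangle\ge a^2u^{*\top}Cu^*\,\dd t$. Orthogonality also gives
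\begin{equation}\label{orth}
\E\int_J\!\int\theta(t,z)\,\Delta Y_t\,N(\dd t,\dd z)=0\quad\text{for all bounded predictable }\theta .
\end{equation}
A jump of $D$ of size $x$ contributes the term
\[
b_t(x)=\Phi(t,D_{t-}+x)-\Phi(t,D_{t-})-\Phi_x(t,D_{t-})\,x,
\]
which is nonnegative and convex in $x$. We drop the jumps that do not occur at atoms of $N$. At an atom we use
\[
b_t(a_th-\Delta Y_t)\ge b_t(a_th)-b_t'(a_th)\,\Delta Y_t .
\]
By \eqref{orth}, the expected sum of the jump terms is at least $\E\iint b_t(a_th)(1+\psi)\,\dd G\,\dd t$.

By \eqref{Phi}, we have $b_t(ah)\ge\frac12\Phi_{xx}a^2h^2-Ka^3r^{-3/2}$ and $0\le b_t(ah)\le Ka^2/r$. Also $\int\psi^-\dd G\le K\sqrt{\ir}$, since $(\psi^-)^2/2\le(1+\psi)\ln(1+\psi)-\psi$. The terms in $\Phi_{xx}$ now cancel against the one in $\Phi_t$. With $p^0_t=-a_t\Phi_x(t,D_{t-})$ and $n_t=M_{t-}/(vt)$, we arrive at
\begin{equation}\label{ito}
\E\Phi(t_0,D_{t_0})-\E\Phi(\tau,D_\tau)\le\E\int_{t_0}^\tau\Big(p^0(m-vn)-\frac v2(p^0)^2\Big)\dd t
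+K\,\E\int_{t_0}^\tau\Big(\frac{a^3}{r^{3/2}}+\frac{a^2}r\sqrt{\ir}\Big)\dd t .
\end{equation}
Change variables from $t$ to $r$, and use $r\ge1/\lambda$, the Cauchy--Schwarz inequality and \eqref{rate}. This bounds the last term by $K\vartheta^{-1}\sqrt{\lambda(1+I_J)}=K\vartheta$.

\emph{Step 2: use of the public law of $M$.} Let $\bar n$ be $n$ truncated at $\pm\lambda/\vartheta$, and put $p=(p^0+\bar n)1_{(t_0,\tau]}$. On $(t_0,\tau]$,
\[
p^0(m-vn)-\frac v2(p^0)^2=\Big(pm-\frac v2p^2\Big)-\bar nm+\frac v2\bar n^2-vp^0(n-\bar n).
\]
We estimate the last three terms. The process $\bar n$ is bounded and $\FF$-predictable, so $\E\int\bar nm\,\dd t=\E\int\bar n\,\dd M=0$. Next, $\frac v2\E\bar n_t^2\le1/(2t)$. Finally, $|p^0(n-\bar n)|\le(\vartheta/\lambda)^2n^4$ and $\E n_t^4\le K/t^2$, so the last term contributes at most $K\vartheta/(\lambda^2\tau)\le K\vartheta$. Thus \eqref{ito} becomes
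\begin{equation}\label{ito2}
\E\Phi(t_0,D_{t_0})-\E\Phi(\tau,D_\tau)\le\E\int_J\Big(pm-\frac v2p^2\Big)\dd t+\frac12\ln\frac1\vartheta+o(1).
\end{equation}

\emph{Step 3: the boundary terms.} Since $r_\tau=1/\lambda$, two applications of Jensen's inequality give
\[
\E\Phi(\tau,D_\tau)\le-\E\ln q(M_\tau-Y_\tau)+\sqrt\lambda\le-\E\ln q(M_\tau-Y)+\sqrt\lambda .
\]
At the other end, $r_{t_0}\sim v\tau/\vartheta$. Hence $\E|Y_{t_0}|$ and $\int|x|q$ are $o(\sqrt{r_{t_0}})$. By the central limit theorem, $D_{t_0}/\sqrt{r_{t_0}}$ converges in law to a standard normal $Z$. The nonnegative variable
\[
\Phi(t_0,D_{t_0})-\tfrac12\ln(2\pi r_{t_0})=-\ln\int e^{-(D_{t_0}-x)^2/(2r_{t_0})}q(x)\,\dd x
\]
therefore converges in law to $Z^2/2$. Fatou's lemma gives $\E\Phi(t_0,D_{t_0})\ge\frac12\ln(2\pi ev\tau/\vartheta)-o(1)$.

Inserting both bounds in \eqref{ito2} proves the first inequality in \eqref{slb}. Since $\|p\|_\infty(1+I_J)\le2\vartheta^3$, the second follows from \eqref{conv} with $\alpha=0$.
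\end{proof}

We can now solve Problem \ref{prob}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $\gamma\in(0,\infty]$, and let $\cD_{\min}\subset\cD\subset\cD_{\max}$. For every $y\in\RR$, as $T\to\infty$,
\begin{equation}\label{window}
\sup\{V_\gamma(\HH):I(\HH)\le I^*(T)+y\}=S+\Big(\frac\eta2(1-e^{-y})+o(1)\Big)\ln T,
\end{equation}
where the supremum is over all insider filtrations. In particular,
\begin{equation}\label{law}
I_c(T)=\frac12\ln T-\ln\ln T+\frac12\ln\frac{8\pi v}{e\eta^2}+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Fix $x>-\eta$. Consider a sequence $T\to\infty$ and filtrations with $I(\HH)\le L$ and $V_\gamma(\HH)>S-xL$. We shall prove that
\begin{equation}\label{goal}
I(\HH)\ge I^*(T)-\ln(1+x/\eta)-o(1).
\end{equation}
For $-\eta<x<\eta(e^{-y}-1)$ this contradicts $I(\HH)\le I^*(T)+y$. Since $I^*(T)+y\le L$ for large $T$, this gives the upper bound in \eqref{window}. The lower bound is Theorem \ref{upper}. Then \eqref{law} follows, because $1-e^{-y}$ has the sign of $y$.

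\emph{Step 1: targets.} Choose $u\in\cA(\HH)$ whose robust payoff exceeds $S-xL$. Taking $\varepsilon=1$ and using \eqref{jplus} shows that $j_T$ is integrable. Applying \eqref{jplus} on $(0,t]$ and $(t,T]$ then shows that every $j_t$ is integrable.

Fix $B\ge2$ and $J=(t,T]$. Let $0\le\varepsilon\le B$ with $\varepsilon-1\in\cK_J$. By Lemma \ref{approx},
\[
S-xL\le S+\E[\varepsilon M_T]+\E[\varepsilon j_T]+\gamma^{-1}\ln B .
\]
Since $\E[\varepsilon\mid\cH_t]=1$, \eqref{jplus} gives $\E[\varepsilon j_T]\le\E j_t+BK(1+I_J)$. Now apply Lemma \ref{dual} with $Z=M_T$, and recall that $\E M_T=0$. We obtain $Y\perp\cK_J$ such that
\begin{equation}\label{target}
\E f_B(M_T-Y)\le xL+\E j_t+K_B(1+I_J),\qquad f_B(s)=s^++(B-1)s^- .
\end{equation}
We use this twice. Put $\tau=L^5$, $t_1=T-\tau$, $J_1=(0,t_1]$ and $J_2=(t_1,T]$.

\emph{Step 2: almost all information is used on $J_1$.} With $t=0$ and $B=2$, \eqref{target} gives $Y\perp\cK_{(0,T]}$ with $\E|M_T-Y|\le KL$. Let $q$ be the convolution of $\varphi_{v\tau}$ with the density $\frac\lambda2e^{-\lambda|s|}$, where $\lambda=L^{-2}$. By Lemma \ref{smooth}, $\ln q$ is concave and $\lambda$-Lipschitz. By Jensen's inequality,
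\[
\ln q(s)\ge-\frac12\ln(2\pi v\tau)-\frac{s^2+2L^4}{2v\tau}.
\]
Consequently
\[
\E\ln q(M_{t_1}-Y)\ge\E\ln q(M_{t_1}-M_T)-\lambda KL\ge-\tfrac12\ln(2\pi ev\tau)-o(1).
\]
The hypotheses of Lemma \ref{shannon} hold on $J_1$, whose length is $t_1\sim T$. Hence there is $p$ with $\|p\|_\infty\to0$ and
\begin{equation}\label{early}
\frac12\ln\frac T\tau\le\E\int_{J_1}\Big(pm-\frac v2p^2\Big)\dd t+o(1)\le I_{J_1}+o(1).
\end{equation}
In particular, $I_{J_2}\le L-I_{J_1}=O(\ln L)$.

\emph{Step 3: the gain on $J_1$.} Fix $\alpha\in(0,\alpha_0)$. By \eqref{early}, \eqref{conv} and $I_{J_1}\le L$,
\[
L-o(L)\le(1+\alpha\eta_\alpha+o(1))\,(L-\alpha\,\E j_{t_1}).
\]
Thus $\E j_{t_1}\le(\eta_\alpha+o(1))L$. Since $\alpha$ is arbitrary, $\E j_{t_1}\le(\eta+o(1))L$.

\emph{Step 4: the information on $J_2$.} Put $d=(x+\eta)L$ and fix $B\ge2$. By \eqref{target} with $t=t_1$ and by Steps 2 and 3, there is $Y'\perp\cK_{J_2}$ with $\E f_B(M_T-Y')\le(1+o(1))d$. Apply Lemma \ref{shannon} on $J_2$ with the target $Y'-M_{t_1}$ and
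\[
q(s)=\frac{B-1}{Bd}\,e^{-f_B(s)/d},\qquad\lambda=\frac Bd .
\]
This target is orthogonal to $\cK_{J_2}$, and its $L^1$ norm is at most $\sqrt{v\tau}+O(L)$. Moreover $\lambda(1+I_{J_2})\to0$ and $\lambda^2\tau\to\infty$. The lemma gives
\[
I_{J_2}\ge\tfrac12\ln(2\pi ev\tau)-\ln d-1+\ln(1-1/B)-o(1).
\]
Adding \eqref{early}, we get
\[
I(\HH)\ge\frac12\ln\frac{2\pi vT}e-\ln d+\ln(1-1/B)-o(1).
\]
Since $B$ is arbitrary, \eqref{goal} follows.
\end{proof}

\begin{remark}
For a small insurer, $\eta$ is the proportion of the variance of $M_1$ explained by linear regression on $\Xi_1$. So $\eta\le1$, with equality in the complete markets of the next section. For a large insurer without jumps and with $\rho=0$,
\[
\eta=1+\frac{2\varrho}{\sigma^2-2\varrho}\cdot\frac{(\sigma\pi^*)^2}{(\sigma\pi^*)^2+(b\kappa^*)^2}.
\]
For a given $v$, unhedgeable jumps therefore raise the critical information, and price impact lowers it. Both effects appear only in the constant term of \eqref{law}.
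\end{remark}

\section{The small insurer in a complete market: exact solution}\label{sec:complete}

In this section $\varrho=0$ and $\cD=\cD_{\max}$. We assume one of the two cases solved in \cite[Section 6]{YCS}: either $G=0$, or $b=0$ and $G$ is concentrated on one claim size. In the second case we also assume $\pi^*\ne0$. The market is then complete, with pricing measure $\dd\QQ=\dd\PP/X_T^*$ on $\cF_T$.

The ambiguity-neutral value of a filtration with $I(\HH)<\infty$ is given by the familiar identity (cf.\ \cite{ADI})
\begin{equation}\label{neutral}
\sup_{u\in\cA(\HH)}\E\ln X_T^u=S+I(\HH).
\end{equation}
Indeed, $j_T=\cL_{(0,T]}(\Sigma^\top w,\ln(1+w\cdot\tilde z))$, so \eqref{test} gives ``$\le$''. For ``$\ge$'', take a partition and variables $\zeta_i$. At time $t_i$, on $\{\zeta_i=x\}$, buy the claim $X^*_{t_{i+1}}\PP(\zeta_i=x\mid\cF_{t_{i+1}})$, keeping an arbitrarily small fraction of wealth in the bond.

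Put $\ell=\ln X_T^*$ and $\bar F(x)=\QQ(\ell>x)$. Since $\ell$ has a Gaussian component, $\bar F$ is continuous and strictly decreasing. So $U=\bar F(\ell)$ is uniform on $(0,1)$ under $\QQ$. The entropy inequality gives $\E[-\ln U]\le2(S+\ln2)$. Define
\[
I_\sharp=\E[-\ln U]-S-1 .
\]
For $\beta\ge1$, let $F_\beta$ be the distribution function of $U^{1/\beta}$ under $\PP$. Let $\hat f_\beta$ be the left derivative of its least concave majorant on $[0,1]$, as in Grenander's estimator \cite{Grenander}. It is positive on $(0,1)$, because $F_\beta<1$ there. Put
\[
\Psi(\beta)=\beta\,\E\ln\hat f_\beta(U^{1/\beta}).
\]

\begin{theorem}\label{exact}
Under the assumptions of this section, the following hold for all $T>0$ and $\gamma\in(0,\infty]$.
\begin{itemize}
\item[(i)] The filtration $\HH=\FF^{\ell-\xi}$ satisfies $I(\HH)=I_\sharp$ and $V_\gamma(\HH)=S+I(\HH)$.
\item[(ii)] If $I(\HH)=I_\sharp-\Delta$ with $\Delta>0$, then the cost of ambiguity $S+I(\HH)-V_\gamma(\HH)$ is strictly positive, and it is at least $e^\Delta-1-\Delta-\Delta/\gamma$.
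\item[(iii)] For every $\beta\ge1$,
\[
\Psi(\beta)\le\sup_{I(\HH)<\infty}\{V_\gamma(\HH)-\beta I(\HH)\}\le\Psi(\beta)+\frac{\ln\beta}\gamma .
\]
For $\gamma=\infty$ the supremum is attained by the initial signal \eqref{optimal} below.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a lower bound for the value.} Let $\Theta$ be $\cH_0$-measurable with $U\le\Theta\le1$. The claim $\theta^{-1}1_{\{U\le\theta\}}$ costs one, and it surely pays $1/\theta$ on $\{\Theta\le\theta\}$. Round $\Theta$ up to a fine geometric grid, buy the corresponding claim, and keep a small fraction of wealth in the bond. This shows that
\begin{equation}\label{digital}
V_\gamma(\HH)\ge\E[-\ln\Theta].
\end{equation}

\emph{Step 2: an upper bound.} Let $\nu$ be continuous, concave and nondecreasing on $[0,1]$, with $0\le\nu(s)\le s^{1/\beta}$ and $\ln\nu'(U)\in L^1(\PP)$. Let $X=X^u_T$ with $\ln X\in L^1(\PP)$. We claim that some $\varepsilon\in\cD_{\max}$ with $\varepsilon\le\beta$ satisfies
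\begin{equation}\label{key}
\E[\varepsilon\ln X]\le\beta\big(S+I(\HH)-\E\ln\nu'(U)\big).
\end{equation}
By Lemma \ref{dual} with $\cK=L^2(\cH_0)^\perp$, it suffices to bound $\E[Y-\beta(Y-\ln X)^+]$ by the right side, for countably valued $Y\in L^2(\cH_0)$.

Put $k_y=\nu'(e^{-y})$ for $y>0$ and $k_y=0$ otherwise. Consider
\[
X'=e^{Y/\beta}\big[k_Ye^{-Y}X+(\nu'(U)-k_Y)^+\big]\ \ge\ e^{Y/\beta}\,\nu'(U)\min(1,Xe^{-Y}).
\]
On $\{Y=y\}$ this is a portfolio of $X$ and a nonnegative $\cF_T$-measurable claim. Its price is $e^{y/\beta}\nu(e^{-y}\wedge1)\le1$. If the claim is truncated and a small fraction is kept in the bond, the portfolio belongs to $\cA(\HH)$. So \eqref{neutral} and monotone convergence give $\E\ln X'\le S+I(\HH)$. Taking logarithms in the display proves the claim.

\emph{Step 3: proof of (i).} The joint law of the market path and $\ell-\xi$ is
\[
e^{y-\ell}1_{\{\ell>y\}}\,\dd\PP\,\dd y=e^y1_{\{\ell>y\}}\,\dd\QQ\,\dd y .
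\]
Put $\Theta=\bar F(\ell-\xi)$. Given $\Theta=\theta$, the path therefore has law $\QQ(\,\cdot\mid U<\theta)$. It follows that $\E[-\ln U]=1+\E[-\ln\Theta]$ and
\[
\MI(\Theta;\cF_T)=\E[-\ln\Theta-\ell]=I_\sharp .
\]
Now use Proposition \ref{initial}, \eqref{digital} and \eqref{neutral}.

\emph{Step 4: proof of (ii).} Take $\beta=e^\Delta$ and $\nu(s)=s^{1/\beta}$. Then $\E\ln\nu'(U)=-\Delta+(1-1/\beta)(S+I_\sharp+1)$, and \eqref{key} becomes
\[
\E[\varepsilon\ln X]\le S+I(\HH)-(e^\Delta-1-\Delta).
\]
Since $\E[\varepsilon\ln\varepsilon]\le\Delta$, the stated bound follows. For $\delta\in(0,1)$, the density $1+\delta(\varepsilon-1)$ has entropy at most $\delta^2\E(\varepsilon-1)^2\le\delta^2\beta$. By \eqref{neutral}, the cost of ambiguity is thus at least $\delta(e^\Delta-1-\Delta)-\delta^2\beta/\gamma$. This is positive for small $\delta$.

\emph{Step 5: proof of (iii).} Write $\hat f=\hat f_\beta$ and put $\nu(s)=\E[1_{\{U\le s\}}/\hat f(U^{1/\beta})]$. Then
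\[
\nu(t^\beta)=\int_0^tF_\beta'/\hat f,\qquad\nu'(U)=X_T^*/\hat f(U^{1/\beta}).
\]
On the set where $F_\beta$ touches its majorant, $F_\beta'=\hat f$ a.e. On each complementary interval $(t_1,t_2)$, the function $\hat f$ is constant, and $\int_{t_1}^tF_\beta'/\hat f\le t-t_1$ with equality at $t_2$. Hence $\nu(s)\le s^{1/\beta}$, with equality outside the intervals $(t_1^\beta,t_2^\beta)$.

On each of these intervals $\nu$ is concave, because $X_T^*$ is a decreasing function of $U$. So $\nu$ has a local supporting line from above at every point of $(0,1)$, and it is concave. The variable $\ln\hat f(U^{1/\beta})$ is integrable, since $\hat f(t)\le1/t$ and $\nu(1)=1$. The right side of \eqref{key} equals $\beta I(\HH)+\Psi(\beta)$, which proves the upper bound.

For the lower bound, write the nonincreasing density $\hat f$ as $\hat f(t)=\int_{[t,1]}s^{-1}\varpi(\dd s)$, where $\varpi$ is a probability measure on $(0,1]$. Use $\xi$ to generate a signal $\zeta$ with
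\begin{equation}\label{optimal}
\PP(\zeta\in\dd s\mid\cF_T)=\frac{1_{\{U\le s^\beta\}}}{s\,\hat f(U^{1/\beta})}\,\varpi(\dd s).
\end{equation}
Mutual information is at most the mean relative entropy of this kernel with respect to $\varpi$. Hence $I(\FF^\zeta)\le\E[-\ln\zeta]-\Psi(\beta)/\beta$. By \eqref{digital} with $\Theta=\zeta^\beta$, we have $V_\gamma(\FF^\zeta)\ge\beta\,\E[-\ln\zeta]$. Therefore $V_\gamma(\FF^\zeta)-\beta I(\FF^\zeta)\ge\Psi(\beta)$.
\end{proof}

\begin{remark}
The variable $e^{\ell-\xi}$ is the auxiliary variable of slice sampling \cite{Neal}, and it has density $x\mapsto\QQ(X_T^*>x)$. By Step 3, its differential entropy is $S+I_\sharp$. This entropy is the channel simulation divergence of $\PP$ from $\QQ$, introduced by Goc and Flamich \cite{GF} in data compression. So $I_\sharp$ is the gap between that divergence and relative entropy. Rearrangement bounds related to Step 2 appear in \cite{GF,FHAL}. Chau, Cosso and Fontana \cite{CCF} had shown that certain signals which allow arbitrage have a value independent of preferences. Parts (i) and (ii) identify the least information at which the value can be independent of ambiguity.
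\end{remark}

\subsection{A particular case}\label{particular}

Let $G=0$, $\rho=0$ and $\gamma=1$, and let the signal be $W^2_{T_0}$ with $T_0>T$. Its information is $I=\frac12\ln\frac{T_0}{T_0-T}$, so $\tanh I=T/(2T_0-T)$. The value computed in \cite[Section 6.1.1]{YCS} can be written as
\[
V=\frac S2+\ln\cosh I+\Big(\frac12+\frac{\mu_2^2T}{4b^2}\Big)\tanh I,\qquad
S=\Big(\frac{\mu_1^2}{\sigma^2}+\frac{\mu_2^2}{b^2}\Big)\frac T2 .
\]
At the critical future time of \cite{YCS} we have $V=S$, that is,
\[
\ln\cosh I+\frac12\tanh I=\frac{\mu_1^2T}{4\sigma^2}+\frac{\mu_2^2T}{4b^2}(1-\tanh I).
\]
If $\mu_1\ne0$, this gives $I=\mu_1^2T/(4\sigma^2)+O(1)$. If $\mu_1=0$, it gives $I=\frac12\ln T-\frac12\ln\ln T+O(1)$, which still exceeds \eqref{law} by an unbounded amount. The signal $W^1_{T_0}$ behaves symmetrically.

By contrast, $vT=2S$ in this model, so Theorem \ref{exact}(i) gives for every horizon
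\[
I_c(T)\le I_\sharp=\mathsf h(\ell-\xi)-1\le\frac12\ln\frac{2\pi(1+2S)}e .
\]
Thus the loss $S/2$ caused by ambiguity is offset by an amount of information that is logarithmic in $S$.

\section{Conclusion}\label{sec:concl}

For an insurer with logarithmic utility in a jump-diffusion market satisfying Assumption \ref{ass}, we have determined up to $o(1)$ the least insider information that offsets model uncertainty over a long horizon. To this accuracy, the answer depends on the market only through $v/\eta^2$ and does not depend on the degree of ambiguity aversion. Nothing is gained by delivering information gradually. For a small insurer in a complete market with the largest class of priors, we have also found the exact threshold at which ambiguity can become costless.

We have not treated random coefficients, or jumps of several sizes whose law is trusted while their intensity is not. For finite $\gamma$, the exact value of the supremum in Theorem \ref{exact}(iii) also remains open.

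\appendix
\section{Two auxiliary lemmas}

We use two standard facts. A convolution of log-concave densities is log-concave \cite{Prekopa}. A real random variable $Z$ with a log-concave density satisfies $\E|Z-\E Z|^3\le K(\mathrm{Var}\,Z)^{3/2}$, with a universal constant $K$ (see \cite[Section 5]{LV}).

\begin{lemma}\label{smooth}
Let $q$ be a probability density on $\RR$ such that $\ln q$ is concave and $\lambda$-Lipschitz. For $r>0$, the function $\Phi=-\ln(\varphi_r*q)$ satisfies $|\Phi'|\le\lambda$, $0\le\Phi''\le1/r$ and $|\Phi'''|\le Kr^{-3/2}$.
\end{lemma}

\begin{proof}
The inequality $q(x+y)\le e^{\lambda|y|}q(x)$ is preserved by convolution, which gives the first bound. Let $Z$ have the log-concave density proportional to $y\mapsto\varphi_r(x-y)q(y)$. Differentiation gives
\[
\Phi''(x)=\frac1r-\frac{\mathrm{Var}\,Z}{r^2},\qquad\Phi'''(x)=-\frac{\E(Z-\E Z)^3}{r^3}.
\]
The first fact gives $\Phi''\ge0$, and hence $\mathrm{Var}\,Z\le r$. The second then bounds $\Phi'''$.
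\end{proof}

\begin{lemma}\label{approx}
Let $Z\in L^1(\cH_T)$, and let $0\le\varepsilon\le B$ with $\varepsilon-1\in\cK_{(0,T]}$. Then
\[
\inf_{\varepsilon'\in\cD_{\min}}\big\{\E[\varepsilon'Z]+\gamma^{-1}\E[\varepsilon'\ln\varepsilon']\big\}\le\E[\varepsilon Z]+\gamma^{-1}\ln B .
\]
\end{lemma}

\begin{proof}
Replacing $\varepsilon$ by $(1-\delta)\varepsilon+\delta$ and letting $\delta\downarrow0$ at the end, we may assume $\delta\le\varepsilon\le B$. Then $\E[\varepsilon\mid\cH_t]=\cE(\Lambda)_t$, where $\Lambda$ has square-integrable integrands $\theta^c,\theta^d$ and $\delta/B\le1+\theta^d\le B/\delta$.

Approximate these integrands in $L^2$ by elementary ones that obey the same bounds on $\theta^d$. The resulting martingales $\Lambda^n$ satisfy $\cE(\Lambda^n)\to\cE(\Lambda)$ uniformly in probability. Stop $\Lambda^n$ when $\cE(\Lambda^n)$ exceeds $2B$ or when the continuous process $\langle\Lambda^n\rangle$ reaches $n$. The stopped exponentials belong to $\cD_{\min}$, are bounded by $2B^2/\delta$, and converge to $\varepsilon$ in probability. The claim follows from dominated convergence and $\E[\varepsilon\ln\varepsilon]\le\ln B$.
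\end{proof}

\end{document}
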